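# A Short Convergence Proof for One-Bit Distributed Non-Convex Optimization on Heterogeneous Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Sign-based methods let the clients of a federated system communicate with one bit per gradient coordinate. Xiang and Su (2022) introduced such a method, *Ada-StoSign*, for heterogeneous data and unbounded gradients. Their main theorem gives the rate $O(\log T/\sqrt T+1/\sqrt M)$ for $T$ iterations and $M$ clients. Its proof shows by induction that the compression level tracks the largest local gradient in every round, and then bounds the probability of a wrong majority vote.

We give a proof that needs neither step. The update rule of the level is a contraction up to an additive term. Adding a multiple of the level to the objective therefore gives a potential, and the theorem follows from one telescoping sum. The resulting bound is explicit, controls the $\ell_1$ norm of the gradient, and requires fewer clients. As a by-product, we obtain a short analysis of the Byzantine-resilient variant *$\beta$-StoSign*.

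## 1 Introduction

In federated learning, a parameter server (PS) trains a model on data that remain with the clients. Communication is costly, and the clients' data distributions differ.

SignSGD with majority vote [BWAA18, BZAA19] sends one bit per coordinate in each direction, but it can fail on heterogeneous data because a sign carries no magnitude. Jin et al. [JHH+20] randomize each bit so that its mean is the gradient coordinate divided by a level $B$. This level has to dominate every local gradient, yet a large level makes the vote noisy. Ada-StoSign [XS22] handles the conflict by doubling, halving or resetting $B$ during training. Its convergence theorem, announced in the abstract of [XS22] and stated at the end of Section 4.1 there, is the subject of this paper.

The original proof is the only one we know. It has four parts: a perturbation bound for the local gradients, a two-sided tracking theorem for $B$ proved by induction with nested cases, a Hoeffding bound on sign errors, and a descent argument. The descent argument separates large coordinates from small ones, and reset rounds from the others.

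For bounded gradients and a *fixed* level, the vote has a shorter treatment. Sun et al. [SWLW23] and Jiang et al. [JYYZ24, JYY+25] view the rescaled tally $y$ as an estimator of the gradient $g$. Such analyses rest on the inequality $\langle g,\operatorname{sign}y\rangle\ge\|g\|_1-2\|y-g\|_1$; see also [JLZ26], and [CM20] for the Euclidean analogue. This can replace the Hoeffding bound in [XS22]. It does not control the adaptive level, so the perturbation bound and the tracking theorem would remain.

**Contributions.** Our main observation is that the rate does not require the level to be within a constant factor of the gradients in every round.

- We prove the convergence theorem of Ada-StoSign (Theorem 1) without the tracking theorem. In its place we use one inequality that is read directly from the update rule and holds for any sequence of gradients (Lemma 1). The proof uses no tail bound and no smoothness of the local objectives.
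- We apply the same descent step to $\beta$-StoSign (Theorem 2). Client sampling, clipping and Byzantine faults become the three terms of a triangle inequality.

Our treatment of the vote (Lemma 2) is a minor variant of the known inequality above. Adding a contracting error term to the objective is also a standard device, used for example in error feedback [RSF21]. To our knowledge, what is new is that the level of Ada-StoSign can serve as such a term. Appendix A compares the proofs.

## 2 Problem Setup

The PS and $M$ clients seek a stationary point of
$$
F(w)=\frac1M\sum_{m=1}^M F_m(w),\qquad w\in\mathbb R^d,
$$
where the differentiable function $F_m$ is the objective of client $m$. In Ada-StoSign all clients are honest and take part in every round. The following two features concern only $\beta$-StoSign.

1) *Client unavailability.* Each client belongs to the set $\mathcal S(t)$ of participants with probability $p>0$, independently of the other clients and of the past.

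2) *Byzantine attacks.* An adversary controls a set $\mathcal B(t)$ of at most $\tau(t)$ clients in round $t$. It is *static* if $\mathcal B(t)$ is independent of $\mathcal S(t)$ given the past. An *adaptive* adversary has no such restriction.

## 3 Algorithms

Both algorithms are from [XS22]. In round $t$, client $m$ sends a vector $\hat g_m(t)\in\{\pm1\}^d$. The PS broadcasts the coordinate-wise sign $\tilde g(t)$ of the sum of the messages, where a tie may be given any value in $\{-1,0,1\}$. The update is
$$
w(t+1)=w(t)-\eta_t\,\tilde g(t).
$$

**Ada-StoSign.** Fix $c>0$ and write
$$
a_t=\max_{m}\|\nabla F_m(w(t))\|_\infty,\qquad r_t=\frac{5c}{\sqrt{t+1}}.
$$
The theorem of [XS22] corresponds to $c=1$. In round $0$, a positive guess is repeatedly doubled or halved to produce a level $B_1\in[a_0,2a_0]$. If $a_0=0$ this search would not stop, and we take $B_1=r_0$. For $t\ge1$, the first applicable line below determines the level:
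$$
B_{t+1}=\begin{cases}
r_t & \text{if } a_t<r_t\quad\text{(reset)},\\
2B_t & \text{if } a_t>B_t\quad\text{(double)},\\
B_t/2 & \text{if } a_t<B_t/2\quad\text{(halve)},\\
B_t & \text{otherwise}\quad\text{(keep)}.
\end{cases}\tag{1}
$$
The clients then draw their bits independently, with
$$
\hat g_{mi}(t)=1\quad\text{with probability}\quad\frac{B_{t+1}+\nabla_iF_m(w(t))}{2B_{t+1}}.\tag{2}
$$
Any statement about this algorithm presupposes that the numbers in (2) are probabilities, that is, $a_t\le B_{t+1}$. Remark 2 returns to this point.

**$\beta$-StoSign.** Here $B>0$ and $\beta\ge0$ are fixed. An honest participant averages $n$ stochastic gradients and clips each coordinate to $[-B,B]$, obtaining a vector $v_m$. It sets $\hat g_{mi}(t)=1$ with probability $\frac12+\frac{v_{mi}}{2(B+\beta)}$. A Byzantine participant contributes any vector in $\{-1,0,1\}^d$, where $0$ stands for a missing or discarded entry.

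## 4 Main Results

The first three assumptions are exactly those of the convergence theorem in [XS22].

**Assumption 1** (Lower bound). $F\ge F^*$ on $\mathbb R^d$.

**Assumption 2** (Smoothness). For some $L>0$ and all $w,w'$,
$$F(w')\le F(w)+\langle\nabla F(w),w'-w\rangle+\tfrac L2\|w'-w\|_2^2.$$

**Assumption 3** (Bounded dissimilarity). For some $\tilde B,\tilde G\ge0$ and all $m,w$,
$$\|\nabla F_m(w)-\nabla F(w)\|_2\le\tilde B\|\nabla F(w)\|_2+\tilde G.$$

Put $\Delta=F(w(0))-F^*$ and $g_t=\nabla F(w(t))$. Sums over $t$ run from $0$ to $T-1$. As in [GL13, XS22], the gradient is measured at a random time $R$, independent of the run. Here $\mathbb P(R=k)=\eta_k/\sum_t\eta_t$.

All proofs are in Appendix C.

### 4.1 Ada-StoSign

The initial guess plays no further role, so in the analysis we set $B_0:=0$.

**Lemma 1** (Level contraction). *For every $t\ge0$,*
$$B_{t+1}\le\tfrac12B_t+2a_t+r_t.$$

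**Lemma 2** (Alignment). *Let $y\in\mathbb R^d$ and $s\in[-1,1]^d$ be integrable random vectors with $\langle y,s\rangle=\|y\|_1$. For every fixed $g\in\mathbb R^d$,*
$$\mathbb E\langle g,s\rangle\ge\|\mathbb Ey\|_1-\mathbb E\|y-g\|_1.$$

**Theorem 1.** *Let Assumptions 1–3 hold, let $M\ge64d^2(\tilde B+1)^2$, and take $\eta_t=\frac1{L\sqrt{d(t+1)}}$. For every $T\ge1$, Ada-StoSign satisfies*
$$
\mathbb E\|\nabla F(w(R))\|_1\le\frac{2L\Delta\sqrt d}{\sqrt T}+\frac{8d\tilde G}{\sqrt M}+\Big(1+20c\sqrt{\tfrac dM}\Big)\frac{\sqrt d\,(1+\log T)}{\sqrt T}.\tag{3}
$$

**Remark 1** (The original statement). For $c_0\in(\frac12,1)$, put $\lambda=\sqrt{2\log\frac2{1-c_0}}$, so that $\lambda>1$. The theorem of [XS22] assumes $4\lambda d(\tilde B+1)/\sqrt M\le c_0-\frac12$ and concludes
$$
\mathbb E\|\nabla F(w(R))\|_2=O\bigg(\frac{2\Delta\sqrt d}{L\sqrt T}+\frac{8\lambda d\tilde G}{\sqrt M}+\Big(1+12\lambda\sqrt{\tfrac dM}\Big)\frac{\sqrt d\log T}{\sqrt T}\bigg).\tag{4}
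$$
That hypothesis forces $M>64\lambda^2d^2(\tilde B+1)^2$, so Theorem 1 applies. Since $\|\cdot\|_2\le\|\cdot\|_1$, the bound (3) with $c=1$ gives (4) term by term for $T\ge2$.

In the first term, the $O(\cdot)$ must treat $L$ as a constant. The computation in [XS22] also yields $L$ in the numerator, and the printed factor $1/L$ cannot hold uniformly in $L$ (Appendix B.2).

**Remark 2** (Validity of the probabilities). Theorem 1 covers every instance of Assumptions 1–3 on which the algorithm is defined. To show that it is defined, [XS22] tacitly uses that each $\nabla F_m$ is $L$-Lipschitz. Appendix B.1 gives a short proof of this separate fact, and shows that Assumptions 1–3 alone do not imply it.

### 4.2 $\beta$-StoSign

**Assumption 4** (Bounded true gradient). $\|\nabla F_m(w)\|_\infty\le\bar B$ for all $m,w$, and $\varepsilon:=B-\bar B>0$.

**Assumption 5** (Noise). Given the past, the stochastic gradients are unbiased and are independent of one another and of $\mathcal S(t)$. One of the following holds for all noise coordinates $\xi$:

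- (a) *Sub-Gaussian:* $\mathbb Ee^{u\xi}\le e^{u^2\varepsilon^2/2}$ for all real $u$.
- (b) *Heavy-tailed:* $\mathbb E|\xi|^q\le\varepsilon^q$, for a fixed $q\ge4$.

Let $\Xi(n)=\frac{2\varepsilon}{n}e^{-n/2}$ in case (a), and $\Xi(n)=\frac\varepsilon q\big(\frac{q-1}n\big)^{q/2}$ in case (b). Let $\Upsilon(t)=\frac{2(B+\beta)\tau(t)}{M}$ for a static adversary, and $\Upsilon(t)=\frac{2(B+\beta)\tau(t)}{pM}$ for an adaptive one.

**Theorem 2.** *Under Assumptions 1, 2, 4 and 5, $\beta$-StoSign with any deterministic positive step sizes satisfies*
$$
\mathbb E\|\nabla F(w(R))\|_1\le\frac{\Delta+\frac{Ld}2\sum_t\eta_t^2}{\sum_t\eta_t}+2d\bigg[\frac{B+\beta}{\sqrt{pM}}+\Xi(n)+\frac{\sum_t\eta_t\Upsilon(t)}{\sum_t\eta_t}\bigg].
$$

**Remark 3.** In case (a), every term is at most its counterpart in the bound derived in the appendix of [XS22]. Their sampling term is $2d\,\delta(M)$ with $\delta(M)\ge2(B+\beta)/(p\sqrt M)$; the factor $2d$ appears in their proof but is missing from their main-text statement.

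In case (b) the same comparison holds, except that our constant in front of $n^{-q/2}$ depends on $q$, whereas theirs does not. A constant independent of $q$ is impossible (Appendix B.2).

## Appendix A: Comparisons with Earlier Proofs

| | [XS22] | [SWLW23, JYYZ24, JYY+25] | Theorem 1 |
|---|---|---|---|
| Gradients | Unbounded | Bounded | Unbounded |
| Size of the level | Perturbation bound, then two-sided induction | Fixed in advance | One inequality from rule (1) |
| Majority vote | Hoeffding bound and a threshold on each coordinate | Second moments | Second moments |
| Reset rounds | Separate case in the descent step | None occur | One additive term |
| Local smoothness in the rate | Used | Assumed | Not used |
| Required $M/(d^2(\tilde B+1)^2)$ | More than $177$ | Not applicable | $64$ |

## Appendix B: Additional Analysis

Nothing in this appendix is used in the proofs of Theorems 1 and 2.

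### B.1 Validity of the Compression Probabilities

**Proposition 1.** *If every $\nabla F_m$ is $L$-Lipschitz in $\ell_2$, $c\ge1$, and $\eta_t$ is as in Theorem 1, then $a_t\le B_{t+1}$ for all $t$.*

*Proof.* The claim holds by construction at $t=0$ and in every branch of (1) except doubling. In a doubling round, $a_t\ge r_t\ge2/\sqrt t$. By induction,
$$a_t\le a_{t-1}+L\sqrt d\,\eta_{t-1}\le B_t+1/\sqrt t\le B_t+a_t/2.$$
Hence $a_t\le2B_t=B_{t+1}$. ∎

Some condition on the local objectives is necessary here. Take $d=L=c=1$ and $w(0)=1$. Let $F_m'(w)=w\pm10\cos^2(\pi w/2)$, with each sign used by half of the clients. Then $F'(w)=w$, and Assumptions 1–3 hold with $\tilde G=10$. We have $B_1\le2$, and $w(1)=0$ with positive probability. In that event $a_1=10$ and $B_2\le4$, so (2) is not a probability.

### B.2 Two Constants in the Original Statements

*The factor $1/L$ in (4).* Let $d=1$, $T=2$, $F_m(w)=Lw^2/2$ and $w(0)=L^{-1/2}$. Then $\Delta=\frac12$, and $\mathbb E|F'(w(R))|\ge\sqrt L/2$ because $\mathbb P(R=0)\ge\frac12$. The expression inside the $O(\cdot)$ of (4) stays bounded as $L\to\infty$.

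*The heavy-tailed term.* In case (b), [XS22] states $\Xi(n)=4(B+\beta)n^{-q/2}$. Take $d=p=\bar B=1$, $B=n=2$, $\beta=\tau(t)=0$, $w(0)=1$ and $\eta_t=T^{-1/2}$. Let $F(w)=\gamma\log\cosh w$ with $\gamma=1/(216q)$.

One third of the clients have $F_m(w)=w$. Their noise equals $\pm(1+1/q)$ with probability $\frac16$ each and is $0$ otherwise, so $\mathbb E|\xi|^q<e/3<1$. The other clients have $F_m(w)=(3F(w)-w)/2$ and no noise.

Clipping lowers the mean of each noisy client by $1/(36q)$. The rescaled tally $\frac BM\sum_m\hat g_m$ therefore has mean $F'(w)-2\gamma\le-\gamma$ and variance at most $4/M$. As $M\to\infty$, all $T$ steps go to the right with probability tending to one, so $\liminf_M\mathbb E|F'(w(R))|\ge\gamma\tanh1$. If we then let $T\to\infty$, the bound of [XS22] tends to a fixed multiple of $2^{-q/2}$, which is smaller for large $q$.

## Appendix C: Proofs

We write $\mathbb E_t$ for expectation given rounds $0,\dots,t-1$. In both algorithms $w(t)$ and the level take finitely many values, so all expectations are finite. Since $\|\tilde g(t)\|_2^2\le d$, Assumption 2 gives
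$$
\mathbb E_tF(w(t+1))\le F(w(t))-\eta_t\,\mathbb E_t\langle g_t,\tilde g(t)\rangle+\tfrac{Ld}2\eta_t^2.\tag{5}
$$

### C.1 Ada-StoSign

**Proof of Lemma 1.** A reset gives $B_{t+1}=r_t$, and halving gives $B_{t+1}=B_t/2$. Doubling, keeping and the initial search all give $B_{t+1}\le2a_t$, by the conditions that define them. Each of these three bounds is nonnegative, so $B_{t+1}$ is at most their sum. ∎

**Proof of Lemma 2.** We have $\langle g,s\rangle=\|y\|_1-\langle y-g,s\rangle\ge\|y\|_1-\|y-g\|_1$. Take expectations and use $\mathbb E\|y\|_1\ge\|\mathbb Ey\|_1$. ∎

**Proof of Theorem 1.** Put $\kappa=d/\sqrt M$. The past determines $B_{t+1}$. By (2), the rescaled tally
$$y=\frac{B_{t+1}}M\sum_{m=1}^M\hat g_m(t)$$
has conditional mean $g_t$. By independence, each of its coordinates has conditional variance at most $B_{t+1}^2/M$, so $\mathbb E_t\|y-g_t\|_1\le\kappa B_{t+1}$. However ties are broken, $\langle y,\tilde g(t)\rangle=\|y\|_1$. Lemma 2 thus gives
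$$
\mathbb E_t\langle g_t,\tilde g(t)\rangle\ge\|g_t\|_1-\kappa B_{t+1}.\tag{6}
$$

Define the potential
$$\Phi_t=F(w(t))-F^*+\kappa\eta_tB_t.$$
It is nonnegative, and $\Phi_0=\Delta$. Moreover,
$$
\begin{aligned}
\mathbb E_t\Phi_{t+1}-\Phi_t
&\overset{(a)}\le-\eta_t\|g_t\|_1+\kappa\eta_t(2B_{t+1}-B_t)+\tfrac{Ld}2\eta_t^2\\
&\overset{(b)}\le-\eta_t\|g_t\|_1+\kappa\eta_t(4a_t+2r_t)+\tfrac{Ld}2\eta_t^2\\
&\overset{(c)}\le-\tfrac12\eta_t\|g_t\|_1+4\kappa\tilde G\eta_t+\tfrac{Ld}2\Big(1+20c\sqrt{\tfrac dM}\Big)\eta_t^2.
\end{aligned}
$$
Step (a) uses (5), (6) and $\eta_{t+1}\le\eta_t$. Step (b) is Lemma 1. Step (c) uses $a_t\le(\tilde B+1)\|g_t\|_1+\tilde G$ from Assumption 3, the hypothesis $4\kappa(\tilde B+1)\le\frac12$, and $r_t=5cL\sqrt d\,\eta_t$.

Take expectations, sum over $t$, and divide by $\frac12\sum_t\eta_t$:
$$
\mathbb E\|g_R\|_1\le\frac{2\Delta}{\sum_t\eta_t}+8\kappa\tilde G+Ld\Big(1+20c\sqrt{\tfrac dM}\Big)\frac{\sum_t\eta_t^2}{\sum_t\eta_t}.
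$$
Since $\sum_t\eta_t\ge T\eta_{T-1}=\frac{\sqrt T}{L\sqrt d}$ and $\sum_t\eta_t^2\le\frac{1+\log T}{L^2d}$, this proves (3). ∎

### C.2 $\beta$-StoSign

For case (b) we use the following inequality of Rio [Rio09]. If $X_1,\dots,X_n$ are independent and centered, with finite $q$-th moments for some $q>2$, then
$$\Big\|\sum_jX_j\Big\|_{L^q}^2\le(q-1)\sum_j\|X_j\|_{L^q}^2.$$

**Proof of Theorem 2.** Fix $t$ and put $b=B+\beta$. For every client, let $\hat g_m$ be the message it would send if it were honest and selected. Let $y$ be $\frac b{pM}$ times the sum of the messages actually received, and let
$$z=\frac b{pM}\sum_{m=1}^M\mathbf 1\{m\in\mathcal S(t)\}\,\hat g_m.$$
For each coordinate $i$, we bound three errors.

*Byzantine faults.* We have $|y_i-z_i|\le\frac{2b}{pM}|\mathcal S(t)\cap\mathcal B(t)|$. The intersection has size at most $\tau(t)$, and expected size at most $p\tau(t)$ if the adversary is static. Hence $\mathbb E_t|y_i-z_i|\le\Upsilon(t)$.

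*Sampling.* The variables $\mathbf 1\{m\in\mathcal S(t)\}\hat g_{mi}$ are conditionally independent, and each has second moment $p$. Hence $\mathbb E_t|z_i-\mathbb E_tz_i|\le b/\sqrt{pM}$.

*Clipping.* We have $\mathbb E_tz_i=\frac1M\sum_m\mathbb E_tv_{mi}$. Let $\bar\xi$ be the mini-batch average of one client's noise in coordinate $i$. By Assumption 4, clipping changes that client's unbiased estimate by at most $(|\bar\xi|-\varepsilon)_+$. In case (a), the Chernoff bound gives $\mathbb P(|\bar\xi|>u)\le2e^{-nu^2/(2\varepsilon^2)}$ conditionally on the past, so
$$
\mathbb E_t(|\bar\xi|-\varepsilon)_+\le\int_\varepsilon^\infty\frac{2u}\varepsilon\,e^{-nu^2/(2\varepsilon^2)}\,du=\Xi(n).
$$
In case (b), Bernoulli's inequality and then Rio's inequality give
$$
\mathbb E_t(|\bar\xi|-\varepsilon)_+\le\frac{\mathbb E_t|\bar\xi|^q}{q\,\varepsilon^{q-1}}\le\Xi(n).
$$
In both cases, $|\mathbb E_tz_i-g_{t,i}|\le\Xi(n)$.

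Adding the three errors over all coordinates yields
$$\mathbb E_t\|y-g_t\|_1\le e_t:=d\Big(\frac b{\sqrt{pM}}+\Xi(n)+\Upsilon(t)\Big).$$
In particular $\|\mathbb E_ty\|_1\ge\|g_t\|_1-e_t$, so Lemma 2 gives $\mathbb E_t\langle g_t,\tilde g(t)\rangle\ge\|g_t\|_1-2e_t$. Insert this into (5), take expectations and sum over $t$. Using $F\ge F^*$ and dividing by $\sum_t\eta_t$ gives the stated bound. ∎
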